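# A Triangular Proof of the Conditioning Theorem for Batch Normalization Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch Normalization Preconditioning (BNP), due to Lange, Helfrich, and Ye, rests on a theorem about the matrix of mini-batch activations. Centering this matrix never increases its condition number, it decreases it strictly under a non-orthogonality condition, and variance normalization is then a nearly optimal scaling. In this paper, we give a short, self-contained proof of the whole theorem. We replace the activation matrix by a block triangular matrix whose singular values describe the data before centering and whose eigenvalues describe the data after centering. The centering inequality then reduces to the fact that a matrix norm bounds the eigenvalues. The same matrix gives the strict inequality and the scaling bound, the latter with a slightly smaller constant.

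**Keywords:** Preconditioning, Batch normalization, Condition number, Centering, Diagonal scaling

## 1. Introduction

Centering and scaling the inputs of a layer is a standard way to speed up neural network training. Batch normalization (Ioffe and Szegedy, 2015) builds these operations into the network, while BNP (Lange et al., 2022) carries them out as a change of parameters. The main result behind BNP, for both dense and convolution layers, is Theorem 4 of Lange et al. (2022), which we call the *conditioning theorem*. It compares the condition numbers of the activation matrix before centering, after centering, and after scaling.

The original proof of the centering inequality estimates the two ends of the spectrum separately by Rayleigh quotients. The upper end takes two cases. The lower end takes a sign reduction and two more cases, one involving a change of variable. The scaling bound is quoted from van der Sluis (1969). Our contributions are as follows.

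- We prove the centering inequality by one comparison of eigenvalues with norms, which treats both ends of the spectrum at once and has no cases.
- We obtain strictness from one row and one test vector of the same matrix. We also prove the scaling bound in full, with $\sqrt n$ in place of $\sqrt{n+1}$ for $n$ features.
- As a supplement, we prove the separate local convergence theorem of Lange et al. (2022), with its learning rate condition made explicit. Our claim of simplification concerns the conditioning theorem only.

We write $\|\cdot\|$ for the 2-norm and $e$ for the vector of ones. For $A$ of full column rank, $\kappa(A)$ is the largest value of $\|Az\|$ on unit vectors divided by the smallest. If $A$ is square, this equals $\|A\|\,\|A^{-1}\|$.

Section 2 describes the transformation and related work. Section 3.1 presents the conditioning theorem, Section 3.2 discusses its scope, and Section 3.3 treats local convergence. The proofs are in Appendix A.

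## 2. The BNP Transformation and Related Work

Let the rows of $H\in\mathbb R^{N\times n}$, $n\ge1$, be the inputs to a layer over a mini-batch. Define the extended matrix, the mean, and the centered matrix by

$$
\widehat H=[e,\;H],\qquad \mu=\tfrac1N H^Te,\qquad C=H-e\mu^T .
$$

Then $C^Te=0$. The variance $\sigma_j^2$ of feature $j$ is the $j$th diagonal entry of $C^TC/N$, and it is positive when $\widehat H$ has full column rank. BNP changes the bias and weights of a neuron by the matrix $UD$, where

$$
U=\begin{bmatrix}1&-\mu^T\\0&I\end{bmatrix},\qquad
D=\begin{bmatrix}1&0\\0&\operatorname{diag}(\sigma)^{-1}\end{bmatrix}.
$$

Thus $\widehat HU=[e,\;C]$ holds the centered features and $\widehat HUD$ holds the standardized ones. The Hessian of the loss in these parameters has the form $\widehat H^TS\widehat H$. For positive definite $S$, its condition number is at most $\kappa(\widehat H)^2\kappa(S)$ (Lange et al., 2022). This motivates the study of $\kappa(\widehat H)$, but we do not use it in the proofs.

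The benefit of centering has long been recognized. LeCun et al. (1998) recommend it for network inputs, and Montavon and Müller (2012) observe its effect on the Hessian of a Boltzmann machine. Ye (2024) applies the BNP analysis to other normalization methods. In regression, Belsley (1984) examines what centering does to conditioning diagnostics. We also recall a comparison of centered and uncentered condition numbers in Seber and Lee (2003), which we have not rechecked.

The shortest alternative route known to us views $C^TC$ as a Schur complement in $\widehat H^T\widehat H$; see Smith (1992) for the relevant interlacing properties. One forms this Gram matrix, inverts it blockwise, and estimates two diagonal blocks of the matrix and two of its inverse. Our proof replaces the inversion and these four estimates by a single observation.

The ingredients we use are classical. That eigenvalues lie in modulus between the extreme singular values is the simplest case of the inequalities of Weyl (1949). Bounding the condition number of a triangular matrix from below through its diagonal is standard in condition estimation (Higham, 1987). The scaling step is the argument of van der Sluis (1969), also found in Higham (2002, Theorem 7.5). What we add is a triangular form in which the centering inequality is immediate.

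## 3. Conditioning and Convergence

### 3.1 Centering and Scaling in Triangular Form

Let $R$ be the symmetric positive semidefinite square root of $C^TC/N$, and set

$$
T=\begin{bmatrix}1&\mu^T\\0&R\end{bmatrix},\qquad\text{so that}\qquad
TU=\begin{bmatrix}1&0\\0&R\end{bmatrix}. \tag{1}
$$

Since $e$ is orthogonal to the columns of $C$, the matrices $\widehat H$ and $\sqrt N\,T$ stretch every vector by the same amount. Centering deletes the off-diagonal block of $T$. This leaves the eigenvalues unchanged and makes the matrix positive definite, so that they become its singular values. This leads to the following theorem.

**Theorem 1.** *Suppose that $\widehat H$ has full column rank. Then:*

*(a) $\kappa(\widehat HU)\le\kappa(\widehat H)$.*

*(b) The inequality in (a) is strict if $\mu^Tx\neq0$ for some eigenvector $x$ belonging to the largest eigenvalue of the sample covariance matrix $C^TC/(N-1)$.*

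*(c) $\kappa(\widehat HUD)\le\sqrt n\;\kappa(\widehat HUD_0)$ for every invertible diagonal matrix $D_0$.*

This contains Theorem 4 of Lange et al. (2022), where $n$ is written $n_{\ell-1}$ and the factor in (c) is $\sqrt{n+1}$. Their minimum over diagonal $D_0$ must be read as a minimum over invertible ones. Indeed, they define $\kappa$ of a rank deficient matrix through its nonzero singular values, so a $D_0$ of rank one would always give the value $1$.

### 3.2 Scope of the Theorem

Theorem 1 uses nothing about the origin of $H$. It therefore applies equally to the matrix of image patches of a convolution layer, with the means and variances taken over its columns.

It also compares BNP with every other shift and scaling of the features. For $c\in\mathbb R^n$ and an invertible diagonal $D_1$, centering $(H-ec^T)D_1$ gives $CD_1$. Applying (c), and then (a) to these transformed features, we get

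$$
\kappa(\widehat HUD)\le\sqrt n\;\kappa\big([e,\;CD_1]\big)\le\sqrt n\;\kappa\big([e,\;(H-ec^T)D_1]\big).
$$

The rank hypothesis cannot be dropped from (a). Take

$$
\widehat H=\begin{bmatrix}1&1&\sqrt2\\1&1&-\sqrt2\end{bmatrix},\qquad
\widehat HU=\begin{bmatrix}1&0&\sqrt2\\1&0&-\sqrt2\end{bmatrix}.
$$

The nonzero singular values are $2,2$ before centering and $2,\sqrt2$ after it.

### 3.3 Local Convergence for Scale-Invariant Losses

Theorem 1 of Lange et al. (2022) relates Hessian eigenvalues to the speed of gradient descent, $\theta_{k+1}=\theta_k-\alpha\nabla\mathcal L(\theta_k)$. It is independent of the results above.

Suppose that $\mathcal L(\Lambda(t)\theta)=\mathcal L(\theta)$, where the positive diagonal matrix $\Lambda(t)$ rescales the weights and depends smoothly on a vector $t>0$. Given a local minimizer $\theta^*$, let $M$ be the set of points $\theta^*(t)=\Lambda(t)\theta^*$. For $q\in M$, let $r(q)$ be the maximum of $|1-\alpha\lambda|$ over the nonzero eigenvalues $\lambda$ of $\nabla^2\mathcal L(q)$. As in the original statement, $\theta_k^*$ denotes a point of $M$ closest to $\theta_k$ and is assumed to exist. We write $d_k=\|\theta_k-\theta_k^*\|$.

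**Theorem 2.** *Let $\mathcal L$ be twice continuously differentiable. The null space of $\nabla^2\mathcal L(\theta^*(t))$ contains the column space of the Jacobian $D_t\theta^*(t)$. Suppose that these spaces coincide for all $t$, and let $p\in M$ satisfy $r(p)<1$. For each $\epsilon>0$, if $\theta_0$ is close enough to $p$, then*

$$
d_{k+1}\le\big(r(\theta_k^*)+\epsilon\big)\,d_k\qquad\text{for all }k\ge0 .
$$

The original formulation corresponds to $p=\theta_0^*$. It asks for three derivatives and leaves the condition $r<1$ implicit, although its proof uses it.

Some such condition is needed. Take $\mathcal L=\frac12(uv-1)^2+\frac12w^2+\frac14w^4$, $\alpha=3$, and $\theta_0=(1,1,w_0)$ with any $w_0\ne0$. Then $\theta^*_k=(1,1,0)$ and $r(\theta_k^*)=5$ for all $k$, while $d_{k+1}/d_k=2+3w_k^2\to\infty$.

Our proof follows the one-step estimate of Lange et al. (2022). It adds a standard path length argument, of the kind discussed by Rebjock and Boumal (2023), to keep the iterates in the region where that estimate holds.

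## 4. Conclusion

We have proved the BNP conditioning theorem using one block triangular matrix. Centering replaces its singular values by its eigenvalues, which cannot be spread more widely. The strict inequality and the near optimality of variance scaling each follow from the same matrix in a few lines.

## Appendix A. Proofs of the Theorems

We recall each statement before proving it.

**Theorem 1.** *If $\widehat H$ has full column rank, then (a) $\kappa(\widehat HU)\le\kappa(\widehat H)$; (b) this is strict if $\mu^Tx\ne0$ for a leading eigenvector $x$ of the sample covariance matrix; and (c) $\kappa(\widehat HUD)\le\sqrt n\,\kappa(\widehat HUD_0)$ for all invertible diagonal $D_0$.*

**Proof.** Let $R$ and $T$ be as in (1). For $z=[b,\;y^T]^T$, we have $\widehat Hz=(b+\mu^Ty)e+Cy$. The two terms are orthogonal, so

$$
\|\widehat Hz\|^2=N(b+\mu^Ty)^2+N\|Ry\|^2=N\|Tz\|^2 .
$$

Hence $T$ is invertible, $R$ is positive definite, and $\kappa(\widehat HX)=\kappa(TX)$ for every invertible $X$. We may therefore replace $\widehat H$ by $T$.

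(a) By (1), $TU$ is symmetric positive definite and has the same eigenvalues as $T$. Call the smallest and largest $\lambda_-$ and $\lambda_+$. Since $\lambda_+$ is an eigenvalue of $T$ and $1/\lambda_-$ is an eigenvalue of $T^{-1}$,

$$
\kappa(TU)=\lambda_+/\lambda_-\le\|T\|\,\|T^{-1}\|=\kappa(T). \tag{2}
$$

(b) Take $\|x\|=1$. Then $Rx=sx$, where $s$ is the largest eigenvalue of $R$, and $\lambda_+=\max\{1,s\}$. The norm of $T$ is at least that of its first row and that of the vector $T[0,\;x^T]^T$. Therefore

$$
\|T\|^2\ge\max\{1+\|\mu\|^2,\;s^2+(\mu^Tx)^2\}>\lambda_+^2 ,
$$

and (2) is strict.

(c) Column $j$ of $R$ has squared norm $(R^2)_{jj}=\sigma_j^2$. So $B=TUD=\operatorname{diag}\big(1,\;R\operatorname{diag}(\sigma)^{-1}\big)$ has unit columns. Bounding its second block by the Frobenius norm gives $\|B\|\le\sqrt n$.

Write $TUD_0=BE$, where $E=D^{-1}D_0$ is diagonal. Column $j$ of $BE$ has norm $|E_{jj}|$, so $\|E\|\le\|BE\|$. Thus

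$$
\kappa(B)=\|B\|\,\|E(BE)^{-1}\|\le\sqrt n\,\|BE\|\,\|(BE)^{-1}\|=\sqrt n\,\kappa(TUD_0).\qquad\blacksquare
$$

**Theorem 2.** *In the setting of Section 3.3, the null space of $\nabla^2\mathcal L(\theta^*(t))$ contains the column space of $D_t\theta^*(t)$. If they always coincide, $r(p)<1$, and $\epsilon>0$, then $d_{k+1}\le(r(\theta^*_k)+\epsilon)d_k$ for all $k$ whenever $\theta_0$ is close enough to $p$.*

**Proof.** By invariance, every point of $M$ is a local minimizer. Differentiating $\nabla\mathcal L(\theta^*(t))=0$ in $t$ gives the inclusion. Invariance also gives $\Lambda(t)\nabla^2\mathcal L(\theta^*(t))\Lambda(t)=\nabla^2\mathcal L(\theta^*)$. The Hessian is thus positive semidefinite of constant rank on $M$, so $r$ is continuous on $M$.

Decrease $\epsilon$ if necessary so that $\rho=r(p)+2\epsilon<1$. Choose $\delta>0$ such that, on the closed ball of radius $2\delta$ about $p$, any two values of $\alpha\nabla^2\mathcal L$ differ in norm by at most $\epsilon$, and $r\le r(p)+\epsilon$ at the points of $M$.

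Suppose that $\|\theta_k-p\|\le\delta$. Then $d_k\le\delta$, so $\theta_k^*$ lies in the ball. Since $\theta_k^*$ is a closest point, $\theta_k-\theta_k^*$ is orthogonal to the columns of the Jacobian there, and hence to the null space of $\nabla^2\mathcal L(\theta_k^*)$. Let $A$ be the average of the Hessian over the segment from $\theta_k^*$ to $\theta_k$. Then $\alpha\|A-\nabla^2\mathcal L(\theta^*_k)\|\le\epsilon$, and

$$
d_{k+1}\le\|\theta_{k+1}-\theta_k^*\|=\|(I-\alpha A)(\theta_k-\theta_k^*)\|\le\big(r(\theta_k^*)+\epsilon\big)d_k\le\rho\,d_k . \tag{3}
$$

In particular, $\|\theta_{k+1}-\theta_k\|\le2d_k$. Together with (3), this shows that

$$
\Phi_k=\|\theta_k-p\|+\frac{2d_k}{1-\rho}
$$

satisfies $\Phi_{k+1}\le\Phi_k$. Since $d_0\le\|\theta_0-p\|$, we have $\Phi_0\le\delta$ for $\theta_0$ close enough to $p$. By induction, $\|\theta_k-p\|\le\Phi_k\le\delta$ for every $k$, and (3) holds for every $k$. $\blacksquare$
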